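# The Capacity Cost of Online Disaggregation for Electric Vehicle Fleets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregator of electric vehicles must divide each requested energy level among its vehicles before it sees the later requests. Maximum entropy feedback measures its flexibility by the log-volume of the request sequences that it can serve. We ask how much of this capacity is lost by scheduling online. Least-laxity-first and earliest-deadline-first can lose $\Omega(\log N)$ nats per slot with $N$ chargers. We give a linear scheduler that sees no future requests and loses at most $\log(8\mathrm e)$ nats per slot, for every fleet and horizon. We then determine when a prediction window of size $w$ removes the remaining loss. For identical chargers and integer demands, the optimal worst-case loss per slot vanishes as $N\to\infty$ if and only if $w/\log N\to\infty$, however long the vehicles stay.

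**Additional Key Words and Phrases:** aggregate flexibility; maximum entropy feedback; online scheduling; Minkowski sums; electric vehicle charging

## 1 INTRODUCTION

An aggregator presents many electric vehicles (EVs) to a system operator as a single load. In the closed-loop scheme of Li, Chen, Sun, Wierman and Low [7], the operator picks the total energy $u_t$ of each slot, and a scheduling policy $\phi$ divides it among the vehicles. EV $j$ stays for an interval $I_j$ of slots, has peak rate $r_j$, and needs energy $e_j$. The schedules of one EV and the loads of the whole fleet form the sets

$$K_j:=\Big\{x\in[0,r_j]^{I_j}:\sum_t x_t=e_j\Big\},\qquad S:=\sum_j K_j. \tag{1}$$

An online policy serves only a subset $S_\phi\subseteq S$.

The aggregator guides the operator with *maximum entropy feedback* (MEF). The total entropy of this signal is the log-volume of $S_\phi$ [7, Lemma 1], called the *system capacity* in [8]. In [7–9] the entropy is maximized over the feedback while $\phi$ is held fixed, and the experiments of [7] use least-laxity-first. Yet $\phi$ determines the very set whose volume is being reported. We therefore ask: *how close can an online scheduler bring the volume of $S_\phi$ to that of $S$?*

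**Contributions of this paper.** We obtain four results.

First, the choice of scheduler matters without bound. Earliest-deadline-first (EDF), least-laxity-first (LLF) and smoothed LLF can each lose $\frac14\log N-O(1)$ nats per slot with $N$ chargers (Theorem 4.1).

Second, no fixed prediction window removes the loss for all fleets. For every $w$ there is a fleet on which every scheduler that sees $w$ actions at a time loses an absolute constant per slot (Theorem 4.2).

Third, a constant is all that needs to be lost. A linear scheduler, computed by one convex program and using no future actions, satisfies

$$\mu(S_\phi)^{1/n}\ \ge\ \frac1{8\mathrm e}\,\mu(S)^{1/n}$$

for every fleet, where $n=\dim S$ and $\mu$ is volume (Theorem 4.3).

Finally, we locate the window size at which the loss disappears. For $N$ identical chargers and integer demands it has order $\log N$, independently of the horizon and the lengths of the stays (Theorem 4.4 and Corollary 4.1).

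**Related work.** It is known that causal policies cannot always serve all of $S$. Subramanian et al. [14] show this for deferrable loads, in the spirit of Dertouzos and Mok [3]. Optimal causal policies do exist in special cases, such as discharge-only fleets without deadlines [5]. Quantitative guarantees usually take the form of resource augmentation, in which the scheduler receives more power or speed than the offline schedule [2, 12]. Here the requested load must be met exactly.

A second line of work describes $S$ geometrically. The set is a sum of permutahedra [10]. It has been approximated from inside by homothets [16], zonotopes [11], affine images of a polytope [1], and deformed polytopes [17], often with volume as the objective. The closest construction to ours is that of Müller et al. [11]. Their generators include differences of adjacent slots, so the corridors of Section 3 belong to their family. To our knowledge, no volume ratio that is uniform over fleets has been proved for these methods, or for any causal scheduler.

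Our proofs use the Eisenberg–Gale program [4], Cartesian trees [15], and a variant of the unbalanced Haar basis [6].

**Notation and Conventions.** Logarithms are natural unless marked, and $[t]:=\{1,\dots,t\}$. Vectors are extended by zero outside their index sets. We write $v(C):=\sum_{t\in C}v_t$ and $U_t(v):=v([t])$. Sums of sets are Minkowski sums. Constants in $O(\cdot)$ are absolute.

## 2 MODEL

There are $T$ slots and $n:=T-1$ *edges*, where edge $t$ joins slots $t$ and $t+1$. EV $j$ has stay $I_j=\{a_j,\dots,d_j\}$ and edge set $E_j:=\{a_j,\dots,d_j-1\}$. Its *margin* is

$$m_j:=\min\{e_j,\ r_j|I_j|-e_j\}.$$

**Assumption 1.** Every EV has $a_j<d_j$ and $m_j>0$, and $\bigcup_jE_j=[n]$.

This only removes degeneracies. An EV with a single feasible schedule translates $S$, and an uncovered edge splits the problem in two.

The total energy is fixed, so $S$ lies in a hyperplane. We measure subsets of such hyperplanes by the Lebesgue measure $\mu$ in the coordinates $U_1,\dots,U_n$. Deleting any one of the $T$ slot coordinates gives the same measure.

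### 2.1 Capacity loss

As in the definition of the MEF, the aggregator knows the fleet. The operator's actions arrive online.

**Definition 2.1 (Scheduler).** A scheduler with window $w$ is a family of Borel maps $\phi_j:\mathbb R^T\to\mathbb R^T$ whose $t$-th coordinates depend only on $u_1,\dots,u_{\min\{t+w-1,T\}}$. It serves the set

$$S_\phi:=\Big\{u:\ \phi_j(u)\in K_j\ \text{for all } j,\ \ \sum_j\phi_j(u)=u\Big\}.$$

Its *capacity loss* per slot is

$$\mathrm{Loss}(\phi):=\frac1n\log\frac{\mu(S)}{\mu(S_\phi)}.$$

We write $\mathrm{Loss}_w$ for the infimum over schedulers with window $w$.

The case $w=1$ has no lookahead. Penalized predictive control [7] fixes its actions in consecutive *blocks* of $w$ slots. Our upper bounds use only the actions up to the end of the current block, while our lower bound allows a sliding window.

### 2.2 Example: Interrupted stays

No guarantee is possible for general convex constraints. Suppose that EV $j\in\{2,\dots,T\}$ needs one unit and can charge only in slots $1$ and $j$. Then $S$ is a unit cube in the coordinates $u_2,\dots,u_T$. The allocation in slot $1$ determines the entire load, so $\mu(S_\phi)=0$ whenever $w\le T-2$. Positive results must therefore use the interval structure of (1).

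## 3 SCHEDULING VIA ENERGY CORRIDORS

### 3.1 Key Idea: Repay each deviation one slot later

An *offer* of EV $j$ is a vector $\sigma_j\in\mathbb R_+^{E_j}$ with

$$\sigma_{j,t-1}+\sigma_{j,t}\le r_j\ \ \text{for all }t,\qquad \sum_t\sigma_{j,t}\le m_j. \tag{2}$$

A vector $W\in\mathbb R_+^n$ is *achievable* if $W=\sum_j\sigma_j$ for some offers. Achievable vectors form a convex set. The *corridor* of $W$ is

$$Z(W):=\{v:\ v([T])=0,\ \ |U_t(v)|\le W_t/2\ \text{for all }t\in[n]\},$$

and it has volume $\prod_tW_t$.

**Lemma 1.** If $W$ is achievable, then a scheduler with window $1$ serves a translate $\bar u+Z(W)$.

*Proof.* Put $h_{j,t}:=(\sigma_{j,t-1}+\sigma_{j,t})/2$. By (2), $h_{j,t}\le r_j/2$ and

$$\sum_{t\in I_j}h_{j,t}\le e_j\le\sum_{t\in I_j}(r_j-h_{j,t}).$$

Hence some $\bar x_j\in K_j$ satisfies $h_{j,t}\le\bar x_{j,t}\le r_j-h_{j,t}$ on $I_j$. For every $\xi\in[-\frac12,\frac12]^n$, the vector

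$$x_{j,t}=\bar x_{j,t}+\xi_t\sigma_{j,t}-\xi_{t-1}\sigma_{j,t-1} \tag{3}$$

lies in $K_j$. Let $\bar u:=\sum_j\bar x_j$ and $\xi_t:=U_t(u-\bar u)/W_t$, with $\xi_t:=0$ if $W_t=0$. This rule is causal, and the vectors (3) sum to $u$ whenever $u\in\bar u+Z(W)$. ∎

### 3.2 Algorithm: Corridor scheduling

> **Algorithm 1: Corridor scheduling**
>
> 1. Choose offers that maximize $\sum_t\log\sum_j\sigma_{j,t}$ subject to (2). Let $W^*:=\sum_j\sigma_j$.
> 2. Choose the baselines $\bar x_j$ as in Lemma 1.
> 3. For $t=1,\dots,T$, receive $u_t$ and allocate it by (3).

When the operator is confined to this corridor, the MEF at time $t\le n$ is the uniform density on an interval of length $W_t^*$. It is described by two numbers and does not have to be learned.

### 3.3 Framework: Quotas within a prediction window

Given a schedule $x\in\prod_jK_j$, let $Q(x)$ be the set of loads obtained when every EV keeps its total in every block:

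$$Q(x):=\sum_j\{z\in K_j:\ z(B)=x_j(B)\ \text{for all blocks }B\}.$$

**Lemma 2.** For every schedule $x$, achievable $W$, and $\alpha,\beta>0$, some scheduler $\phi$ with window $w$ satisfies

$$\mu\big(\alpha Q(x)+\beta Z(W)\big)\le(\alpha+\beta)^n\mu(S_\phi).$$

*Proof.* By scaling, assume $\alpha+\beta=1$. We serve $\alpha Q(x)+\beta(\bar u+Z(W))$. EV $j$ receives $\alpha z_j$ plus $\beta$ times the vector (3), where $z_j\in K_j$ has the prescribed block totals.

If edge $t$ separates two blocks, then $U_t$ is constant on $Q(x)$. Thus $\xi_tW_t$ is determined by $u_1,\dots,u_t$. At the start of a block, the scheduler therefore knows the relevant values of $\xi$ at both ends of the block.

The remaining unknowns are the interior values of $\xi$ and the restrictions of the $z_j$ to the block. They occur in no other block and satisfy a feasible system of linear constraints. The scheduler takes its solution of least Euclidean norm. ∎

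## 4 RESULTS

We begin with two lower bounds and then give the guarantees. The four theorems are proved in Appendix A.

### 4.1 Priority rules

The laxity of an EV is its number of remaining slots minus the time it needs at peak rate. EDF and LLF visit the EVs in order of deadline or laxity, and give each as much of $u_t$ as possible. Smoothed LLF [2] gives an EV of laxity $l$ the amount $r_j(L-l+1)$, clipped to lie between zero and the smaller of its rate and its remaining demand. The common level $L$ is chosen to match $u_t$.

**Theorem 4.1 (Loss of priority rules).** For every $N\ge5$ and even $n$, there is a fleet with unit rates and at most $N+2$ EVs present at once on which EDF, LLF and smoothed LLF all have loss at least $\frac14\log(N/4)$.

### 4.2 A fundamental limit

Call a fleet a *unit fleet* if all rates equal $1$ and all demands are integers.

**Theorem 4.2 (Fundamental limit).** There is an absolute constant $C_0>1$ with the following property. For all integers $1\le q\le w$ and $n\ge5w$, some unit fleet with at most $C_0^{\,q}w$ EVs present at once satisfies

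$$\mathrm{Loss}_w\ge\frac{q}{2000\,w}.$$

Taking $q=w$ shows that a constant loss per slot can persist even when the scheduler sees a fifth of the horizon. The proof nests $q$ conflicts between deadline and laxity around a single interval. Each conflict forces a decision before the interval whose consequences appear only after it.

### 4.3 Bounding the loss of corridor scheduling

**Theorem 4.3 (Upper bound without predictions).** For every fleet,

$$\prod_tW_t^*\ \le\ \mu(S)\ \le\ (8\mathrm e)^n\prod_tW_t^*.$$

In particular, Algorithm 1 has loss at most $\log(8\mathrm e)<3.1$.

By Theorem 4.2, this loss is optimal up to a constant factor. The theorem also gives a deterministic convex program that approximates $\mu(S)^{1/n}$ within a factor of $8\mathrm e$.

For Algorithm 1, the constant $8\mathrm e$ cannot be lowered below $2\mathrm e$. Take two unit-rate EVs with stay $[T]$ and demands $1$ and $T-1$. Then $S$ is a translate of the difference body of a simplex, which has volume $\binom{2n}{n}/n!$ [13]. On the other hand, $\prod_tW_t^*\le(2/n)^n$.

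### 4.4 Bounding the loss with predictions

The fleets in Theorem 4.2 have many scales of magnitude. The next parameter limits their number.

**Definition 4.1 (Spread).** Let $\rho_j:=\min\{r_j,m_j\}$. The spread of a fleet is

$$\Lambda:=\frac{\max_t\sum_{j:\,t\in I_j}\rho_j}{\min_j\rho_j}.$$

For a unit fleet, $\Lambda$ is the largest number of EVs present at once.

**Theorem 4.4 (Upper bound with predictions).** If $R:=w/\log_2(2\Lambda)\ge2$, then

$$\mathrm{Loss}_w=O\big(R^{-1/4}\log R\big).$$

The window may be arbitrarily short compared with the stays.

**Corollary 4.1 (Critical window size).** Let $\ell(N,w)$ be the supremum of $\mathrm{Loss}_w$ over all horizons and all unit fleets with at most $N$ EVs present at once. Let $N\to\infty$ with $w=w(N)$. Then $\ell(N,w)\to0$ if and only if $w/\log N\to\infty$.

*Proof.* Sufficiency follows from Theorem 4.4. For necessity, suppose that $w\le K\log N$ along a subsequence. Apply Theorem 4.2 with $q=\min\{w,\lfloor\log N/(2\log C_0)\rfloor\}$. For large $N$ we have $C_0^{\,q}w\le N$, and $q/w$ is bounded away from zero. ∎

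## 5 CONCLUDING REMARKS AND FUTURE DIRECTIONS

The capacity reported by maximum entropy feedback depends on the scheduler behind it. Standard priority rules can lose an unbounded amount per slot. Corridors lose a constant, and a window of more than logarithmic size makes the loss vanish.

Several questions remain open. The best constant in Theorem 4.3 lies between $2\mathrm e$ and $8\mathrm e$. Beyond the critical window size, the rates in Theorems 4.2 and 4.4 do not match. Our schedulers also know the fleet in advance, which priority rules do not require, and we do not know whether constant loss is possible with unannounced arrivals. Finally, the guarantees concern capacity and do not by themselves bound the operator's dynamic regret.

## REFERENCES

[1] F. Al Taha, T. Vincent, and E. Bitar. An efficient method for quantifying the aggregate flexibility of plug-in electric vehicle populations. arXiv:2207.07067.

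[2] N. Chen, C. Kurniawan, Y. Nakahira, L. Chen, and S. H. Low. Smoothed least-laxity-first algorithm for electric vehicle charging: Online decision and performance analysis with resource augmentation. *IEEE Transactions on Smart Grid*, 2022.

[3] M. L. Dertouzos and A. K. Mok. Multiprocessor on-line scheduling of hard-real-time tasks. *IEEE Transactions on Software Engineering*, 1989.

[4] E. Eisenberg and D. Gale. Consensus of subjective probabilities: The pari-mutuel method. *Annals of Mathematical Statistics*, 1959.

[5] M. P. Evans, S. H. Tindemans, and D. Angeli. A graphical measure of aggregate flexibility for energy-constrained distributed resources. arXiv:1805.09315.

[6] M. Girardi and W. Sweldens. A new class of unbalanced Haar wavelets that form an unconditional basis for $L_p$ on general measure spaces. *Journal of Fourier Analysis and Applications*, 1997.

[7] T. Li, Y. Chen, B. Sun, A. Wierman, and S. Low. Information aggregation for constrained online control. *Proc. ACM Meas. Anal. Comput. Syst.*, 5(2), Article 18, 2021.

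[8] T. Li, S. H. Low, and A. Wierman. Real-time flexibility feedback for closed-loop aggregator and system operator coordination. In *ACM e-Energy*, 2020.

[9] T. Li, B. Sun, Y. Chen, Z. Ye, S. H. Low, and A. Wierman. Learning-based predictive control via real-time aggregate flexibility. arXiv:2012.11261.

[10] K. Mukhi and A. Abate. An exact characterisation of flexibility in populations of electric vehicles. arXiv:2306.16824.

[11] F. L. Müller, J. Szabó, O. Sundström, and J. Lygeros. Aggregation and disaggregation of energetic flexibility from distributed energy resources. arXiv:1705.02815.

[12] C. A. Phillips, C. Stein, E. Torng, and J. Wein. Optimal time-critical scheduling via resource augmentation. *Algorithmica*, 2002.

[13] C. A. Rogers and G. C. Shephard. The difference body of a convex body. *Archiv der Mathematik*, 1957.

[14] A. Subramanian, M. Garcia, A. Domínguez-García, D. Callaway, K. Poolla, and P. Varaiya. Real-time scheduling of deferrable electric loads. In *American Control Conference*, 2012.

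[15] J. Vuillemin. A unifying look at data structures. *Communications of the ACM*, 1980.

[16] L. Zhao, W. Zhang, H. Hao, and K. Kalsi. A geometric approach to aggregate flexibility modeling of thermostatically controlled loads. *IEEE Transactions on Power Systems*, 2017.

[17] Power flexibility aggregation of distributed energy resources via deformed polytopes. arXiv:2612.31786.

## APPENDIX

## A PROOFS

The two lower bounds chain copies of a small fleet, so that the last slot of one copy is the first slot of the next. Different copies have disjoint edge sets. On an edge of a given copy, $U_t(u)$ is that copy's own cumulative load plus a constant. Hence $S$ is the product of the copies' load sets in the coordinates $U_t$.

The two upper bounds use a normalization. Let

$$H_j:=\{x\in[0,r_j]^{I_j}:x(I_j)=m_j\}.$$

Either $K_j=H_j$, in which case we set $s_j:=1$, or $K_j=r_j\mathbf 1_{I_j}-H_j$, in which case we set $s_j:=-1$. In Appendices A.3 and A.4, a schedule is a point $x\in\prod_jH_j$ and its load is $\sum_js_jx_j$. This translates all loads by one fixed vector. Note that $m_j\le r_j|I_j|/2$ and $x_{j,t}\le\rho_j$.

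### A.1 Proof of Theorem 4.1

Let $\eta:=N^{-1/2}$. One copy has three slots. It contains $N$ short EVs with stay $\{1,2\}$ and demand $2-\eta$, and one long EV with stay $\{1,2,3\}$ and demand $2$.

Up to constants, its two coordinates are its load $v$ in slot $1$ and the energy $v'$ that the long EV receives in slots $1$ and $2$. Charging the long EV fully in slot $1$ realizes the rectangle $[N+1-N\eta,N+1]\times[1,2]$, which has area $\sqrt N$.

Every feasible load has $v\in[N-N\eta,N+1]$ and $v'\in[1,2]$. If $v<N$, some short EV is below its peak rate in slot $1$. The short EVs have the earlier deadline and laxity $\eta$, while the long EV has laxity $1$. Thus EDF and LLF give the long EV nothing in that slot. Smoothed LLF has $L<\eta$ and gives it at most $\eta$. In each case $v'\le1+\eta$.

The served pairs therefore lie in a fixed region of area $N\eta^2+1=2$. Chaining $n/2$ copies gives loss at least $\frac12\log(\sqrt N/2)$. ∎

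### A.2 Proof of Theorem 4.2

**Step 1. Quantify one conflict**

Consider four slots $0,1,2,3$ and two unit-rate vehicles. Vehicle A may take at most one unit in total, in slots $0$ and $1$. Vehicle B may take at most two units in total, in any of the four slots. Together they realize every point of

$$G:=\{v\in[0,2]^2\times[0,1]^2:\ v_0+v_1+v_2+v_3\le3\}.$$

To check this, A's total must be chosen in both $[(v_0-1)_++(v_1-1)_+,\ v_0+v_1]$ and $[\sum_iv_i-2,\ 1]$. These intervals intersect when $v\in G$. The set $G$ is half of its box by central symmetry, so it has volume $2$.

Suppose that A and B receive $\alpha,\beta\in[0,1]$ in slot $0$. Their later loads then lie in

$$F(\alpha,\beta):=\{v\in[0,2-\alpha]\times[0,1]^2:\ v_2+v_3\le2-\beta,\ \ v_1+v_2+v_3\le3-\alpha-\beta\}.$$

This is a subset of the section $G_s$ of $G$ at $v_0=s:=\alpha+\beta$. For $s\ge1$, it misses two disjoint parts of $G_s$:

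- The part with $v_1>2-\alpha$ is a simplex of volume $(1-\beta)^3/6$.
- The part with $v_2+v_3>2-\beta$ has volume $\int_0^{1-\alpha}(\beta-z)(1-\alpha-z)\,dz\ge(1-\alpha)^3/3$.

By convexity, these volumes sum to at least $(2-s)^3/24$. Therefore

$$\operatorname{vol}F(\alpha,\beta)\le\psi(s):=\operatorname{vol}G_s-\mathbf 1_{\{s\ge1\}}\frac{(2-s)^3}{24},\qquad\int_0^2\psi=2-\frac1{96}. \tag{A.1}$$

**Step 2. Nest the conflicts**

Let $h$ be a large absolute integer. One copy consists of the following slots, in order:

1. one *early* slot for each of the layers $1,\dots,q$;
2. a *reservoir* of $w+1$ slots;
3. three *late* slots for each of the layers $q,\dots,1$.

Layer $i$ has $h^i$ EVs of type A with demand $1$, and $h^i$ EVs of type B with demand $2$. All arrive at the layer's early slot. Type A stays through the layer's first late slot, and type B through its third. A further $M:=wh^{q+1}$ EVs have demand $1$ and stay exactly during the reservoir. At most $2wh^{q+1}$ EVs are present at once.

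As coordinates we use the copy's loads in all slots except the last reservoir slot.

Each layer can realize $h^iG$ on its own four slots and put its remaining demand in the reservoir. The reservoir EVs then add a simplex of volume $M^w/w!$. So the offline volume is at least

$$V:=\frac{M^w}{w!}\prod_{i=1}^q2h^{4i}.$$

**Step 3. Bound the online volume**

The reservoir coordinates are nonnegative and sum to at most $M+3h^{q+1}/(h-1)$. They lie in a set of volume at most $\mathrm e^{3/(h-1)}M^w/w!$.

Fix the early and reservoir coordinates, together with the coordinates of all earlier copies. This fixes everything the scheduler sees during the early slots. It therefore fixes the average amounts $\alpha_i,\beta_i$ that the two types of layer $i$ receive in their early slot.

Only layers $1,\dots,i$ are present in the four slots of layer $i$. In units of $h^i$, the layers below $i$ add at most $\kappa:=2/(h-1)$ to each of these slots. In these units, the early coordinate $s_i$ satisfies $s_i-\kappa\le\alpha_i+\beta_i\le s_i$. The three late coordinates lie in $F(\alpha_i,\beta_i)+[0,\kappa]^3$.

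Since $F(\alpha_i,\beta_i)$ is a convex subset of a fixed box, this last set has volume at most

$$\sup\{\psi(s):s\in[s_i-\kappa,s_i]\cap[0,2]\}+O(\kappa).$$

The function $\psi$ is bounded and piecewise Lipschitz. By (A.1), the integral of this bound over $s_i\in[0,2+\kappa]$ is $2-\frac1{96}+O(\kappa)$. Fubini's theorem now bounds the served volume of the copy by

$$\mathrm e^{3/(h-1)}\Big(1-\frac1{192}+O(1/h)\Big)^qV\ \le\ \mathrm e^{-q/200}\,V$$

once $h$ is large enough.

**Step 4. Fill the horizon**

A copy has $4q+w\le5w$ edges. Chain $\lfloor n/(4q+w)\rfloor\ge n/(10w)$ copies, and cover each leftover edge with one two-slot EV of demand $1$. The bound of Step 3 is uniform in the coordinates of earlier copies, so the bounds multiply. The loss is at least $q/(2000w)$, and we may take $C_0=2h^2$. ∎

### A.3 Proof of Theorem 4.3

The lower bound is Lemma 1. For the upper bound, we find coordinates in which $S$ lies in a cross-polytope.

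**Step 1. Price the edges**

Assumption 1 gives $W_t^*>0$. Let $y_t:=1/W_t^*$. First-order optimality gives $\langle y,W\rangle\le n$ for every achievable $W$. By linear programming duality,

$$\gamma_j:=\max\Big\{\langle y,\sigma\rangle:\sigma\in[0,r_j]^{E_j},\ \sum_t\sigma_t\le m_j\Big\}=\min_{\lambda\ge0}\Big\{\lambda m_j+r_j\sum_{t\in E_j}(y_t-\lambda)_+\Big\}. \tag{A.2}$$

Half of a maximizer is an offer, so $\sum_j\gamma_j\le2n$.

**Step 2. Change coordinates**

Starting from $[T]$, recursively split each interval at an internal edge of largest $y_t$. This gives a binary tree whose leaves are the slots. Edge $t$ splits one node into a left child $C_t^-$ and a right child $C_t^+$.

For a non-root node $C$ with parent $P$, let $p(C)$ be the edge that splits $P$, and put

$$\omega_C:=\frac1{|C|}-\frac1{|P|}.$$

We use two facts.

- **(i)** The weights of any nested family of nodes sum to at most $1/|C|$, where $C$ is its smallest member. This follows by telescoping.
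- **(ii)** If edge $t$ has exactly one endpoint in $C$, then $y_t\ge y_{p(C)}$. Indeed, $t$ splits a proper ancestor of $C$.

Define

$$z_t(v):=\omega_{C_t^-}\,v(C_t^-)-\omega_{C_t^+}\,v(C_t^+).$$

On a hyperplane of fixed total energy, $z_t$ is an affine function of $U_t$ and of those $U_{t'}$ for which $t'$ splits a higher node. The map $U\mapsto z$ is therefore triangular. With $a=|C_t^-|$ and $b=|C_t^+|$, its diagonal entry is

$$\frac1a+\frac1b-\frac2{a+b}\ \ge\ \frac{a+b}{2ab}.$$

The factors $(a+b)/(ab)$ telescope over the tree to $T$. Hence the Jacobian is at least $2^{-n}$.

**Step 3. Bound the radius of one vehicle**

**Lemma 3.** For each $j$ there is $\zeta\in\mathbb R^n$ such that $\sum_ty_t|z_t(x)-\zeta_t|\le\gamma_j$ for all $x\in H_j$.

*Proof.* Drop the index $j$, and let $\lambda$ attain the minimum in (A.2). Say that a node $C$ *cuts* $I$ if $\emptyset\ne C\cap I\ne I$.

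If $C$ does not cut $I$, then $x(C)$ is constant on $H$, and we call this constant $b_C$. Otherwise, set $b_C:=(1-\lambda/y_{p(C)})_+\,r|C\cap I|/2$. Since $0\le x(C)\le r|C\cap I|$,

$$y_{p(C)}|x(C)-b_C|\le\lambda x(C)+\frac r2(y_{p(C)}-\lambda)_+|C\cap I|.$$

Put $\zeta_t:=\omega_{C_t^-}b_{C_t^-}-\omega_{C_t^+}b_{C_t^+}$. Applying (i) to the nodes that contain a given slot gives $\sum_C\omega_Cx(C)\le m$. Thus

$$\sum_ty_t|z_t(x)-\zeta_t|\le\lambda m+\frac r2\sum_{C\text{ cuts }I}(y_{p(C)}-\lambda)_+\,\omega_C|C\cap I|. \tag{A.3}$$

A node that cuts $I$ has a boundary edge in $E$. Charge the node to $p(C)$ if $p(C)\in E$, and to its other boundary edge otherwise.

Fix $t\in E$, and consider the nodes charged to $t$ that end at slot $t$. They are nested subsets of $C_t^-$. Any such node other than $C_t^-$ has its left boundary edge outside $E$, so it meets $I$ in $I\cap[t]$. If such a node exists, then $C_t^-$ also meets $I$ in $I\cap[t]$.

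All these nodes therefore meet $I$ in the same set. By (i), their terms $\omega_C|C\cap I|$ sum to at most $1$. The same holds for the nodes charged to $t$ that begin at slot $t+1$. By (ii), the right side of (A.3) is at most $\lambda m+r\sum_{t\in E}(y_t-\lambda)_+=\gamma$. ∎

**Step 4. Bound the volume**

Summing Lemma 3 over the fleet shows that $z(S)$ lies in a translate of $\{z:\sum_ty_t|z_t|\le2n\}$. Using the Jacobian from Step 2,

$$\mu(S)\le2^n\,\frac{(4n)^n}{n!\,\prod_ty_t}\le(8\mathrm e)^n\prod_tW_t^*.\qquad∎$$

### A.4 Proof of Theorem 4.4

We divide all schedules into few classes. The loads of each class lie in a slight enlargement of a set covered by Lemma 2.

We may assume $w<T$, since otherwise there is no loss. Fix an integer $g$ with $2\le g\le w$ and a number $\varepsilon\in[1/g,1]$.

**Step 1. Cut the stays into groups**

Divide each block into at most $\lceil w/g\rceil$ intervals of at most $g$ slots, called *cells*. There are $O(n/g)$ cells. Edge $t$ belongs to the cell that contains slot $t+1$.

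An EV is *local* if its stay lies in one block, and *crossing* otherwise. The crossing EVs whose stays meet a cell $c$ form three disjoint *groups*:

- the *arriving* group, with $a_j\in c$;
- the *departing* group, with $d_j\in c$;
- the *passing* group, consisting of the others.

Within a group, the sets $I_j\cap c$ are all prefixes or all suffixes of $c$. For a passing EV, every edge of $c$ lies in $E_j$.

For a group $\Gamma$ in cell $c$ and a schedule $x$, define

$$v_\Gamma(x):=\sum_{j\in\Gamma}s_j\,x_j|_c,\qquad q_\Gamma(x):=\sum_{j\in\Gamma}x_j(c),$$

$$A_\Gamma(x):=\sum_{j\in\Gamma}s_j\big\{z\in[0,(1+\varepsilon)r_j]^{I_j\cap c}:\ z(c)=x_j(c)\big\}.$$

The set $A_\Gamma(x)$ is convex and contains $v_\Gamma(x)$. All its points have the same coordinate sum.

**Step 2. Round the load of one group**

**Lemma 4.** Let $\nu>0$ and $K\ge1$. The schedules with $q_\Gamma(x)\le K\nu$ can be divided into

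$$\exp O\big(\varepsilon^{-2}\log^2g\,\log(gK)\big)$$

classes with the following property. If $x$ and $x'$ share a class, then $v_\Gamma(x)$ is within $\ell_1$-distance $\varepsilon\nu$ of

$$(1+\varepsilon)A_\Gamma(x')-\varepsilon p_\Gamma(x'),$$

where $p_\Gamma(x')\in A_\Gamma(x')$ depends only on $x'$.

*Proof.* By symmetry, suppose that the sets $I_j\cap c$ are prefixes. If $x_j(c)>0$, give EV $j$ the *type* $\tau=(s_j,k)$, where $k$ is the largest integer power of $1+\varepsilon$ not exceeding $\max\{1,x_j(c)/r_j\}$. Then $1\le k\le|I_j\cap c|$, so there are $M=O(\varepsilon^{-1}\log g)$ possible types. Write $s_\tau$ for the sign of $\tau$.

For $\lceil k\rceil\le l\le|c|$, let $D_\tau(l)$ be the set of vectors on the first $l$ slots of $c$ with entries in $[0,1/k]$ and sum $1$. These convex sets increase with $l$. By the choice of $k$, the set $x_j(c)D_\tau(|I_j\cap c|)$ contains $x_j|_c$, and its entries are at most $(1+\varepsilon)r_j$.

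Fix $\pi_\tau\in D_\tau(\lceil k\rceil)$. For a nonnegative nonincreasing sequence $\theta$ on $\{\lceil k\rceil,\dots,|c|\}$, with $\theta(|c|+1):=0$, put

$$B_\tau[\theta]:=\sum_l\big(\theta(l)-\theta(l+1)\big)\big(D_\tau(l)-\pi_\tau\big).$$

This map is additive and positively homogeneous in $\theta$. It is also monotone. Indeed, slicing under the graph of $\theta$ at height $h$ contributes the set $D_\tau(l)-\pi_\tau$, where $l$ is the last index with $\theta(l)>h$. These sets contain $0$ and increase with $l$.

Let $\theta_\tau(l)$ be the sum of $x_j(c)$ over the EVs of type $\tau$ with $|I_j\cap c|\ge l$. Put $p_\Gamma(x):=\sum_\tau s_\tau\theta_\tau(\lceil k\rceil)\pi_\tau$. Then

$$v_\Gamma(x)\in p_\Gamma(x)+\sum_\tau s_\tau B_\tau[\theta_\tau]\subseteq A_\Gamma(x). \tag{A.4}$$

In particular, $p_\Gamma(x)\in A_\Gamma(x)$.

Let $\eta:=\varepsilon\nu/(3M)$. Classify $x$ by the integers $\lfloor\theta_\tau(\lceil k\rceil)/\eta\rfloor$ and $\lfloor\log_{1+\varepsilon}(1+\theta_\tau(l)/\eta)\rfloor$, for all $\tau$ and $l$. If $x$ and $x'$ share a class, then

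$$\|p_\Gamma(x)-p_\Gamma(x')\|_1\le M\eta,\qquad\theta_\tau\le(1+\varepsilon)\theta'_\tau+\eta.$$

Hence $B_\tau[\theta_\tau]$ lies within $\ell_1$-distance $2\eta$ of $(1+\varepsilon)B_\tau[\theta'_\tau]$. Applying (A.4) to both schedules gives the distance bound $3M\eta=\varepsilon\nu$.

For each type, the rounded logarithms form a nonincreasing sequence of at most $g$ integers in $[0,H]$, where $H=O(\varepsilon^{-1}\log(gK))$. There are at most $(g+1)^H$ such sequences. The number of classes is therefore at most $\big((g+1)^H(3MK/\varepsilon+1)\big)^M$. ∎

**Step 3. Record a schedule**

We define a finite *record* of $x$ in four parts. Each part comes with an achievable vector that will absorb its rounding error. To record a number with mesh $\delta$ means to store the integer part of its ratio to $\delta$. Empty groups are ignored.

*(a) Energy delivered before a cell.* Let $\mathcal C$ be the set of cells with a nonempty passing group. For $c\in\mathcal C$, let $F_c(x)$ be the sum over passing EVs of $s_j$ times the total of $x_j$ before $c$.

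The cells that EV $j$ passes are consecutive. Their left boundaries cut $I_j$ into parts of at most $2g$ slots. Merge each part into one slot, with rate $2gr_j$, and keep the margin $m_j$ and the sign $s_j$. This gives a coarse fleet with edge set $\mathcal C$ that satisfies Assumption 1. Up to a fixed translation, $F(x)$ lies in its load set $D$, written in cumulative coordinates.

By Theorem 4.3, $D$ contains a box with sides $W'_c=\sum_j\sigma'_{j,c}$, where the $\sigma'_j$ are coarse offers, and

$$\operatorname{vol}D\le(8\mathrm e)^{|\mathcal C|}\prod_cW'_c.$$

Putting $\sigma'_{j,c}/(4g)$ on every edge of $c$ gives an offer in the original fleet. So the vector $W^{(1)}$ that equals $W'_c/(4g)$ on the edges of each $c\in\mathcal C$ is achievable.

Record $F_c(x)$ with mesh $\varepsilon W'_c/(4g)$. Since $D$ is convex and contains the box, the grid boxes that meet $D$ lie in a translate of $2D$. There are at most $(64\mathrm eg/\varepsilon)^{|\mathcal C|}$ of them.

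*(b) Passing groups.* Write $q_c(x)$ for $q_\Gamma(x)$ when $\Gamma$ is the passing group of $c$. Let $x^*$ maximize $\prod_{c\in\mathcal C}q_c(x)$. First-order optimality gives

$$\sum_{c\in\mathcal C}\frac{q_c(x)}{q_c(x^*)}\le|\mathcal C|\quad\text{for every }x.$$

Let each passing EV offer $x_j^*(c)/(4g)$ on every edge of $c$. The resulting achievable vector $W^{(2)}$ equals $\nu_c:=q_c(x^*)/(4g)$ on these edges.

Record the positive integers $k_c:=1+\lfloor q_c(x)/q_c(x^*)\rfloor$. They sum to at most $2|\mathcal C|$, so there are at most $4^{|\mathcal C|}$ possibilities, and $\sum_c\log k_c\le|\mathcal C|\log2$. Then record the class from Lemma 4 with $\nu=\nu_c$ and $K=4gk_c$.

*(c) Light end groups.* The *mass* of a group is $\rho(\Gamma):=\sum_{j\in\Gamma}\rho_j$. For a departing group $\Gamma$, let $b(\Gamma)$ be the total mass of the departing groups in later cells of the same block. Call $\Gamma$ *light* if $\rho(\Gamma)\le b(\Gamma)$, and *heavy* otherwise.

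Lay out the crossing EVs that depart in this block as adjacent intervals of lengths $\rho_j$, starting at $0$, with the latest departure first. Group $\Gamma$ occupies $[b(\Gamma),b(\Gamma)+\rho(\Gamma)]$. The halved intervals

$$\big[\,b(\Gamma)/2,\ (b(\Gamma)+\rho(\Gamma))/2\,\big]$$

have disjoint interiors. For a light group, the halved interval lies in $[0,b(\Gamma)]$, which is occupied by EVs that pass the group's cell.

On every edge of that cell, let each such EV offer $1/(2g)$ times the length of its overlap with the halved interval. This gives width $\rho(\Gamma)/(4g)$ on those edges. Each EV offers at most $\rho_j/2$ in total.

Treat arriving groups in the same way with time reversed. Each EV now offers at most $\rho_j=\min\{r_j,m_j\}$ in total, so (2) holds. Let $W^{(3)}$ be the sum of these offers.

For each light group, record the class from Lemma 4 with $\nu=\rho(\Gamma)/(4g)$ and $K=4g^2$. The lemma applies because $q_\Gamma(x)\le g\rho(\Gamma)$.

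*(d) Heavy end groups.* All crossing EVs that depart in a block are present in its first slot. Their total mass is therefore at most $\Lambda\min_j\rho_j$. Moving backward through the block, the accumulated mass more than doubles at each heavy group. So the block has at most $\log_2(2\Lambda)$ heavy departing groups, and likewise for arriving groups.

Let every crossing EV offer $\rho_j/(4g)$ on each edge of $E_j$ that belongs to its first or last cell. Let $W^{(4)}$ be the sum of these offers.

For a heavy group $\Gamma$ in cell $c$ and an edge $t$ of $c$, consider the number

$$v_\Gamma(x)(c\setminus[t])\ \text{ if }\Gamma\text{ is departing},\qquad v_\Gamma(x)(c\cap[t])\ \text{ if }\Gamma\text{ is arriving}.$$

Only EVs with $t\in E_j$ contribute to it. Its absolute value is thus at most $4g^2$ times the group's contribution to $W_t^{(4)}$. Record it with mesh $\varepsilon$ times that contribution, skipping it if the contribution is zero. This gives $\exp O(g\log g)$ possibilities per heavy group.

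Combining the four parts, the number $\mathcal N$ of records satisfies

$$\frac{\log\mathcal N}{n}=O\Big(\frac{\log^3g}{\varepsilon^2g}+\frac{g\log g}{R}\Big). \tag{A.5}$$

The average $W:=\frac14\sum_{i=1}^4W^{(i)}$ is achievable and does not depend on $x$.

**Step 4. Cover the loads with a given record**

Fix a schedule $x'$, and let $x$ have the same record. For each passing or light group, let $\hat v_\Gamma$ be the approximation of $v_\Gamma(x)$ supplied by Lemma 4. For each heavy group, put $\hat v_\Gamma:=p_\Gamma(x'):=v_\Gamma(x')$. In every case,

$$\hat v_\Gamma\in(1+\varepsilon)A_\Gamma(x')-\varepsilon p_\Gamma(x'), \tag{A.6}$$

and $\hat v_\Gamma$ has the same coordinate sum as $v_\Gamma(x')$.

Write $v(x):=\sum_\Gamma v_\Gamma(x)$ for the load of the crossing EVs, and $\hat v:=\sum_\Gamma\hat v_\Gamma$. For an edge $t$ of cell $c$,

$$U_t(v(x))=\text{const}+F_c(x)+v_{\rm pass}(x)(c\cap[t])+v_{\rm arr}(x)(c\cap[t])-v_{\rm dep}(x)(c\setminus[t]).$$

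Here the subscripts denote the three groups of $c$, and $F_c:=0$ if $c\notin\mathcal C$. The constant is the signed sum of the margins of the crossing EVs that depart in or before $c$.

Each difference $\hat v_\Gamma-v_\Gamma(x')$ is supported in one cell and sums to zero. So the same formula gives $U_t(\hat v)$, with $F_c(x')$ in place of $F_c(x)$ and $\hat v_\Gamma$ in place of $v_\Gamma(x)$. Subtracting, and using the four parts of the record,

$$|U_t(v(x)-\hat v)|\le\varepsilon\sum_{i=1}^4W_t^{(i)}=4\varepsilon W_t.$$

The vector $v(x)-\hat v$ also sums to zero, so it lies in $8\varepsilon Z(W)$.

Now let

$$A:=\sum_{j\text{ local}}s_jH_j+\sum_\Gamma A_\Gamma(x').$$

The first summand is convex, so it lies in a translate of its dilate by $1+\varepsilon$. By (A.6), all loads with the record of $x'$ lie in a single translate of $(1+\varepsilon)A+8\varepsilon Z(W)$.

Each point of $A$ has the form $\sum_js_jz_j$, where $z_j\in[0,(1+\varepsilon)r_j]^{I_j}$ has the block totals of $x'_j$. The uniform schedule $\bar z_j:=(m_j/|I_j|)\mathbf 1_{I_j}$ has entries at most $r_j/2$. Hence

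$$\frac{z_j+2\varepsilon\bar z_j}{1+2\varepsilon}\in H_j.$$

It follows that $A$ lies in a translate of $(1+2\varepsilon)Q(x'')$, where $x'':=(x'+2\varepsilon\bar z)/(1+2\varepsilon)$.

**Step 5. Bound the loss**

We have $(1+\varepsilon)(1+2\varepsilon)+8\varepsilon\le\mathrm e^{11\varepsilon}$. By Step 4 and Lemma 2, the set $S$ is covered by $\mathcal N$ sets, each of volume at most $\mathrm e^{11\varepsilon n}\sup_\phi\mu(S_\phi)$, where the supremum is over schedulers with window $w$. With (A.5), this gives

$$\mathrm{Loss}_w=O\Big(\varepsilon+\frac{\log^3g}{\varepsilon^2g}+\frac{g\log g}{R}\Big).$$

For $R$ above an absolute constant, the choices $g=\lceil R^{3/4}\rceil$ and $\varepsilon=R^{-1/4}\log R$ are admissible and give the claim. For smaller $R\ge2$, the claim follows from Theorem 4.3. ∎
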